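# The Art of Taking *Time*: How Recall Delay Governs Capacity in Error-Tolerant Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recurrent network of $n$ McCulloch–Pitts neurons can hold about $2n$ random memories as fixed points. Venkatesh showed that tolerating a fraction $\epsilon$ of errors improves only the constant, provided a trajectory started at a memory may never stray from it. Here that proviso is replaced by a deadline: from a random noisy probe, the network must come within distance $\epsilon n$ of the memory in $T$ steps and stay there. The capacity, optimized over all weight matrices, is shown to be $\Theta(n\min\{T,n\})$ for every $T$ and every positive tolerance below the noise level. When $1\ll T\ll n$, a vanishing fraction of errors suffices to store about $nT/48$ memories. The converse rests on a new counting lemma for adaptively interrogated neurons, and extends to asynchronous, stochastic, and higher order networks.**

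***Index Terms*—Associative memory, capacity, error tolerance, recall time, recurrent networks, VC dimension.**

## I. Introduction

How much more can a neural network remember if it is given time to think? The classical theory of associative memory suggests that time is of little use. The outer-product rule of Hopfield [2] stores of the order of $n/\log n$ random memories exactly [3], and of the order of $n$ if some components may be wrong [4], [5]. With the best possible weights, about $2n$ memories can be made fixed points [1], [6], [7], which amounts to two bits per synapse.

Venkatesh [1] asked whether any algorithm could turn a tolerance for error into a capacity growing faster than $n$. He proved that none can, under a side condition adopted for technical convenience: a trajectory that starts in the tolerated ball around a memory must never leave it. This condition reduces the problem to the first step of the dynamics. The question that motivated it, in which trajectories need only *end up* near the memory, is left open.

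There is a good deal of room in that question. Abu-Mostafa and St. Jacques [8] observed that there are $2^{\Theta(n^3)}$ functionally distinct networks of $n$ neurons (see [9] for recent counts of threshold functions). Counting networks therefore rules out only capacities beyond the order of $n^2$.

We determine the order of the capacity for every recall time. Let a probe differ from a memory in a random set of at most $\rho n$ components. Require the network to be within distance $\epsilon n$ of the memory from step $T$ onward, where $0<\epsilon<\rho<1/2$ are fixed. Our main result, Theorem 4.3, is that the largest number of random memories that can be stored is

$$\Theta\big(n\min\{T,n\}\big). \tag{1}$$

The network is that of [1]. It has no self-connections and no hidden neurons: every neuron starts from a component of the probe and is counted in the error. With $\epsilon=0$ the capacity is at most $2n$, whatever the value of $T$. Thus neither time nor error tolerance changes the order of the capacity by itself, but together they raise it as far as $n^2$. The familiar constant number of bits per synapse turns out to be a constant number *per step of recall*.

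The following picture suggests why (1) should hold. A weight can carry many binary digits, but a neuron reveals the $k$th digit only if its input cancels the preceding ones. A state of $n$ bits should be able to do this for only about $n/k$ neurons at once. Reading an $n$-bit memory out of weights that are $k$ digits deep should then take about $k$ steps, and such weights have room for $nk$ memories. Lemma 3.1 shows that no other way of using the weights does better.

The closest earlier results are as follows. On the converse side, the usual method is to unfold the network in time and count dichotomies at each step, as Koiran and Sontag [10] do for the VC dimension. Here that method gives $O(nT\log T)$ for $T\ge2$. On the constructive side, the published lower bounds we know for random memories in this model are linear in $n$. Far more attractors can be had if the designer chooses them [11], [12], but they are then not prescribed random vectors. Networks with delay lines gain capacity in proportion to the delay [13], but they have proportionately more synapses.

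Our construction borrows several devices. Packing data into the digits of a weight goes back to threshold circuit synthesis [14], and is known as bit extraction in networks with real-valued units [15], [16]. Clocked threshold networks are standard [17]. We replace self-connections by the check sums of Berger [18], and we test a probe against a sum of many vectors as in Valiant [19].

*Organization:* Section II defines the recall protocol. Section III proves the counting lemma and assembles the tools for the construction. Section IV proves (1). Section V treats other dynamics and architectures.

*On Notation:* We write $\mathbb B=\{-1,1\}$ and $[k]=\{1,\dots,k\}$. As in [1], $\operatorname{sgn}0=1$. Logarithms are to base 2, $H$ is the binary entropy function, and $B(u,r)$ is the Hamming ball of radius $r$ about $u$. A probability is *negligible* if it tends to zero faster than every power of $1/n$.

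## II. Delayed Recall: The Protocol

### A. Networks, Memories, and Probes

A network is a real $n\times n$ matrix $[w_{ij}]$ with zero diagonal, not necessarily symmetric. It acts synchronously on $\mathbb B^n$ by

$$F(x)_i=\operatorname{sgn}\sum_{j\ne i}w_{ij}x_j .$$

The memories $u^1,\dots,u^m$ are independent and uniform on $\mathbb B^n$. The weights may depend on them in any way. A *random probe* of $u^\alpha$ is a uniform point of $B(u^\alpha,\rho n)$, where $0<\rho<1/2$ is fixed.

### B. Recall by a Deadline

Let $T=T(n)$ be a positive integer.

EVENT $\mathcal D_{\epsilon,T}(n,m)$ [Delayed Recall Protocol]: *There is a network such that, for each $\alpha\in[m]$, at least a fraction $1-1/n$ of the probes $x\in B(u^\alpha,\rho n)$ satisfy*

$$F^t(x)\in B(u^\alpha,\epsilon n)\qquad\text{for all }t\ge T. \tag{2}$$

Nothing is asked of the trajectory before time $T$.

In our constructions $m\le n^2$, and for each $\alpha$ the probability that (2) fails, taken over both the memories and the probe, will be uniformly negligible. Markov's inequality and a union bound over $\alpha$ then give $\mathbf P\{\mathcal D_{\epsilon,T}(n,m)\}\to1$.

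### C. Capacity Functions

We use the terminology of [1].

*Definition 2.1:* A sequence $C(n)$ is a *lower capacity function* for an event if, for each $\lambda>0$, the probability of the event tends to 1 whenever $m\le(1-\lambda)C(n)$. It is an *upper capacity function* if, for each $\lambda>0$, the probability tends to 0 whenever $m\ge(1+\lambda)C(n)$.

## III. Technical Preliminaries

### A. Counting Adaptive Interrogations

A class of $\mathbb B$-valued functions *shatters* a finite set if it realizes every assignment of signs to that set. In particular, it shatters the empty set exactly when it is nonempty. Its *VC dimension* is the largest size of a shattered set. We use two standard facts [6], [20]. The functions $\operatorname{sgn}\langle w,\cdot\rangle$ on $\mathbb R^d$ have VC dimension $d$. A class of VC dimension $d$ on $M$ points has at most $(M+1)^d$ members.

Suppose that neuron $i$ computes an unknown function from a class $\mathcal F_i$ of VC dimension $d_i$, and that $d_1+\dots+d_n\le D$, where $D\ge1$. A *schedule* interrogates the neurons in rounds, as follows.

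1. Each round has a *state* $x\in\mathbb B^n$, which is a prescribed function of the outcomes of the earlier rounds.
2. The neurons are consulted once each, in an order prescribed for that round.
3. The input to a neuron is a prescribed function of the round number, the state $x$, and the answers already given in that round.

The *outcome* of a round is the vector $y\in\mathbb B^n$ of answers. A *record* of length $q$ is a list of the first $q$ outcomes that arises from some choice of the $n$ functions.

*Lemma 3.1:* For every schedule, the number $N$ of records of length $Q\ge1$ satisfies

$$\log N\le4\sqrt{nDQ}+Q .$$

*Proof:* A record $\sigma$ determines all the inputs presented so far. Let $\mathcal F_i(\sigma)$ be the set of functions in $\mathcal F_i$ that agree with the answers of neuron $i$ in $\sigma$.

Let $S=(S_1,\dots,S_n)$, where $S_i$ is a finite set of possible inputs to neuron $i$, and put $|S|=\sum_i|S_i|$. Call $\sigma$ *$S$-open* if $\mathcal F_i(\sigma)$ shatters $S_i$ for every $i$. Let $N_q(S)$ be the number of $S$-open records of length $q$. Fix an integer $r\ge1$. We prove by induction on $q$ that, for all $S$,

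$$N_q(S)\le 2^{rq}\,16^{\,n(D-|S|)/r}. \tag{3}$$

If $|S|>D$ the left side is zero. If $|S|\le D$ and $q=0$ it is at most one. So (3) holds for $q=0$.

Every $S$-open record of length $q$ extends an $S$-open record $\sigma$ of length $q-1$. Fix such a $\sigma$, and let $x$ be the state it prescribes for round $q$. Let $Y(\sigma)$ be the set of outcomes $y$ for which $(\sigma,y)$ is an $S$-open record. Arrange $Y(\sigma)$ as the leaves of a binary tree by reading the answers in the order of consultation.

If each path from the root has at most $r-1$ nodes with two children, then $|Y(\sigma)|\le2^{r-1}$.

Otherwise there are $y\in Y(\sigma)$ and a set $J$ of $r$ neurons with the following property: for each $i\in J$, some member of $Y(\sigma)$ agrees with $y$ before neuron $i$ and differs from it at $i$. Neuron $i$ receives the same input $z_i$ under both outcomes. Hence both classes

$$\{f\in\mathcal F_i(\sigma):f(z_i)=1\},\qquad\{f\in\mathcal F_i(\sigma):f(z_i)=-1\}$$

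shatter $S_i$. It follows that $z_i\notin S_i$ and that $\mathcal F_i(\sigma)$ shatters $S_i\cup\{z_i\}$.

Thus $\sigma$ is $S'$-open, where $S'$ is obtained by adjoining $z_i$ to $S_i$ for each $i\in J$, and $|S'|=|S|+r$. Given $S$ and $q$, the tuple $S'$ is determined by $(x,y,J)$. So at most $8^n$ tuples $S'$ occur as $\sigma$ varies.

Using $|Y(\sigma)|\le2^n$ in the second case, we obtain

$$\begin{aligned}N_q(S)&\le2^{r-1}N_{q-1}(S)+2^n\sum_{S'}N_{q-1}(S')\\&\le(2^{r-1}+1)\,2^{r(q-1)}\,16^{\,n(D-|S|)/r}.\end{aligned}$$

This proves (3). Taking every $S_i$ empty gives $\log N\le rQ+4nD/r$. Now choose $r=\lceil2\sqrt{nD/Q}\,\rceil$. ∎

*Remarks:* The splitting of a class at one point is borrowed from the usual proof of the Sauer–Shelah lemma [20]. The gain comes from treating all the neurons together. A round in which many answers are undetermined removes a dimension from many classes, yet its inputs are named by only $O(n)$ bits.

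### B. Programs

Put $\nu=\lfloor n/\log n\rfloor$ and fix $\nu$ disjoint pairs of neurons. The *cue* $s(x)\in\{-1,0,1\}^\nu$ of a point $x\in\mathbb B^n$ lists the half-sums of $x$ on these pairs.

A *program of duration $\tau$* is a collection of *units* with states in $\{0,1\}$. They all start at zero and evolve, given a cue $s$, by

$$\xi_i(t+1)=\mathbf 1\{L_i(\xi(t),s)+\theta_i(t)\ge0\}.$$

Here $L_i$ is a real linear form, and $\theta_i(t)$ is any prescribed sequence that is constant for $t\ge\tau$. Unit $i$ is *looped* if $L_i$ involves $\xi_i$.

*Lemma 3.2:* Consider a program of duration $\tau$ with $M$ units, of which $M'$ are looped, and suppose that

$$n\ge M+M'+\tau+2\nu+2\lceil\log^2n\rceil+2 .$$

There is a network with one designated neuron for each unit, whose state at time $t+3$ is $2\xi_i(t)-1$ for all $t\ge0$, the cue being that of the probe. This holds for every probe except those equal to $+1$ throughout a fixed set $Z$ of $\lceil\log^2n\rceil$ positions. The positions of all these neurons can be fixed without knowing the coefficients of the program.

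*Proof:* Let the two neurons of each pair copy one another. The cue is then constant in time and is a linear function of the state.

Give one further neuron zero weights. It equals $+1$ from time 1 on. From then on the other neurons may use arbitrary thresholds, and we may describe them in $\{0,1\}$ notation.

Give the neurons of $Z$ zero weights as well, and let a set $Z'$ copy $Z$. Let a neuron $g$ fire exactly when all of $Z'$ is on. For the probes under consideration, $Z'$ is not entirely on at time 1, and is entirely on afterward. So $g=0$ at time 2, and $g=1$ from time 3 on.

Let $g=0$ inhibit every neuron introduced below, strongly enough to override all its other inputs. These neurons are then all zero at time 3. Form a chain $c_1,\dots,c_\tau$ in which $c_1$ copies $g$ and $c_k$ copies $c_{k-1}$. At time $t+3$ we have $c_k=\mathbf 1\{k\le t\}$, and hence

$$\theta_i(t)=\theta_i(0)+\sum_{k=1}^{\tau}\big(\theta_i(k)-\theta_i(k-1)\big)c_k .$$

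Each unlooped unit can therefore be realized by one neuron. Realize a looped unit by two neurons with identical external inputs, each reading the other in place of itself. They agree at time 3 and so agree forever. Unused neurons get zero weights. ∎

Two elementary devices will be used in programs.

*Latches.* Let $\varphi$ be an affine function of the cue and of other units, whose constant term may vary with time. Choose $K$ larger than every value of $|\varphi|$. A unit $\xi$ with total input $2K\xi+\varphi+\theta(t)$ is a *latch with condition $\varphi\ge0$*. At any prescribed step it can be

- *strobed* ($\theta=0$), which replaces $\xi$ by $\xi\vee\mathbf 1\{\varphi\ge0\}$;
- *held* ($\theta=-K$), which leaves it unchanged; or
- *cleared* ($\theta=-3K$), which sets it to zero.

*Successive approximation.* If $a=\sum_ja_j2^{-j}$ is a finite binary expansion, then

$$a_l=\mathbf 1\Big\{a-\sum_{j<l}a_j2^{-j}-2^{-l}\ge0\Big\}. \tag{4}$$

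So one unit can produce the digits of $a$ in turn, provided the earlier digits are kept in a register whose remaining places are zero.

### C. Recognizing a Probe

Put $\kappa=(1-2\rho)/5$. For a set $G\subseteq[m]$ and a probe $x$, define

$$V_G=\sum_{\beta\in G}\langle s(u^\beta),s(x)\rangle .$$

*Lemma 3.3:* Let $G$ be a fixed set with $|G|\le n/\log^4n$, and let $x$ be a random probe of $u^\alpha$. Except with negligible probability, $V_G\ge\kappa\nu$ holds if and only if $\alpha\in G$.

*Proof:* Condition on $u^\alpha$ and $x$. The terms with $\beta\ne\alpha$ form a sum of at most $|G|\nu$ independent centered variables in $[-1,1]$. By Hoeffding's inequality [21], this sum has absolute value less than $\kappa\nu$ except with probability $\exp(-\Omega(\log^3n))$.

It remains to show that $\langle s(u^\alpha),s(x)\rangle\ge2\kappa\nu$. Write $x_i=e_iu_i^\alpha$, so that $e$ is independent of the memories. A pair $\{i,j\}$ contributes $\mathbf 1\{u_i^\alpha=u_j^\alpha\}(e_i+e_j)/2$. Given $e$, these contributions are independent, and their total mean is one quarter of the sum of $e_i$ over the $2\nu$ paired neurons.

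Given the number of flipped components, which is at most $\rho n$, their positions are uniformly random. Apply Hoeffding's inequality first to these positions, sampled without replacement, and then to $u^\alpha$. Since $2\kappa<(1-2\rho)/2$, the required bound fails with probability $\exp(-\Omega(\nu))$. ∎

## IV. Delayed Recall: Capacities

### A. The Upper Bound

For fixed $0\le\epsilon<\rho$, put $\Delta=H(\rho)-H(\epsilon)>0$.

*Theorem 4.1:* For every $T=T(n)\ge1$, the sequence

$$\min\Big\{\frac{25\,nT}{\Delta^2},\ \frac{n^2}{\Delta}\Big\}$$

is an upper capacity function for $\mathcal D_{\epsilon,T}(n,m)$.

*Proof:* Draw one random probe $x^\alpha$ for each memory, independently. If $\mathcal D_{\epsilon,T}(n,m)$ holds, a network witnessing it fails on at most $m/n$ of these probes on average. With conditional probability at least $1/2$, it therefore fails on at most $2m/n$ of them.

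Now condition on the probes instead. The memories are then independent, and $u^\alpha$ is uniform on $B(x^\alpha,\rho n)$. For any fixed point $v$,

$$\mathbf P\{u^\alpha\in B(v,\epsilon n)\}\le\frac{|B(v,\epsilon n)|}{|B(x^\alpha,\rho n)|}=2^{-(\Delta-o(1))n}.$$

Let $N$ be the maximum, over all choices of probes, of the number of arrays $(F^T(x^1),\dots,F^T(x^m))$ obtainable as the network varies. A union bound over the arrays, and over the at most $2^m$ sets of failures, gives

$$\mathbf P\{\mathcal D_{\epsilon,T}(n,m)\}\le 2N\,2^{-(\Delta-o(1))mn}. \tag{5}$$

Suppose first that the minimum in the theorem is $n^2/\Delta$. Each neuron computes one of at most $2^{n^2}$ functions, so $\log N\le n^3$. Hence (5) tends to zero for $m\ge(1+\lambda)n^2/\Delta$.

Otherwise $T<\Delta n/25$. Running the network for $T$ steps from each probe in turn is a schedule with $Q=mT$ rounds, and we may take $D=n^2$. For $m\ge25nT/\Delta^2$, Lemma 3.1 yields

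$$\log N\le4mn\sqrt{nT/m}+mT\le\Big(\frac45+\frac1{25}\Big)\Delta mn .$$

Again (5) tends to zero. ∎

### B. The Lower Bound

For an integer $b=b(n)$ with $2\le b\le n/2$, put

$$\delta=\frac1{\log n}+\frac{\log b}{b}+\frac bn\log\frac nb .$$

*Theorem 4.2:* There is an absolute constant $c$ such that, if $c\delta\le1/2$ and

$$m\le(1-c\delta)\frac{nb}4,\qquad T\ge12(1+c\delta)b,\qquad\epsilon\ge c\delta,$$

then $\mathbf P\{\mathcal D_{\epsilon,T}(n,m)\}\to1$, uniformly in $b$. In particular, if $T\to\infty$ and $T=o(n)$, then $nT/48$ is a lower capacity function for every fixed $\epsilon>0$, and also for a suitable sequence $\epsilon\to0$.

*Proof:* We write a program and apply Lemma 3.2. Almost all the units are divided between two banks, $\mathsf A$ and $\mathsf B$. The program identifies the memory, writes half of it into $\mathsf B$ using the weights of $\mathsf A$, and then writes the other half into $\mathsf A$ using the weights of $\mathsf B$. Any unit not mentioned at a step is held.

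*1) Layout.* Each bank is an array of unlooped units with $2b$ rows and $P$ columns, where $P\le n/(4b)$ is chosen in part 6. Let $k=\lceil\log P\rceil$ and $P'=P-k$. The first $P'$ columns are *data columns*. Set

$$\gamma_p=1\quad(p\le P'),\qquad\gamma_{P'+j}=-2^{j-1}\quad(j\in[k]).$$

A row $(\xi_1,\dots,\xi_P)$ is *balanced* if $\sum_p\gamma_p\xi_p=0$. The zero row is balanced. Any data can be completed to a balanced row by writing their number of ones in binary. In a balanced row,

$$\xi_p=\hat\xi_p:=-\gamma_p^{-1}\sum_{q\ne p}\gamma_q\xi_q , \tag{6}$$

so a unit can read its own state from the others.

Append to $\mathsf B$ a further $h=\lceil\log(b+1)\rceil$ rows, consisting of latches.

By adding fictitious random memories we may assume that $m=b^2P'$. Index the memories by triples

$$\alpha=(\alpha_1,\alpha_2,\alpha_3)\in[b]\times[b]\times[P'].$$

Each $\alpha$ determines three arrays.

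- $\mathsf A^\alpha$ has balanced rows. Its data columns agree, in $\{0,1\}$ notation, with $u^\alpha$ at the neurons designated for them.
- $\mathsf B^\alpha$ is defined likewise in its first $2b$ rows, except that row $\alpha_1$ is zero. Its appended rows record column counts:
$$\sum_{j=1}^h2^{j-1}\mathsf B^\alpha_{2b+j,p}=\sum_{r=1}^b\mathsf B^\alpha_{r,p}\qquad(p\in[P]).$$
- The *pointer* $\Pi^\alpha$ is the state of bank $\mathsf A$ with ones at $(b+\alpha_2,\alpha_3)$ and $(b+\alpha_2,P'+1)$, and zeros elsewhere. Its rows are balanced.

*2) Finding the index.* We first make the indicators $\chi^i_j=\mathbf 1\{\alpha_i=j\}$ available as linear functions of latches, where $u^\alpha$ is the memory being probed.

Split each set $\{\beta:\beta_i=j\}$ into as few *cells* of size at most $\lceil m/\nu\rceil$ as possible. There are at most $3\nu+2b+P$ cells, each of size at most $b\log n$. Give every cell a latch, which is to be set exactly when the cell contains $\alpha$. Each $\chi^i_j$ is then a sum of cell latches.

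If $b\le n^{2/3}$, give the latch of cell $G$ the condition $V_G\ge\kappa\nu$ and strobe it once. By Lemma 3.3, all these latches are correct except with negligible probability.

If $b>n^{2/3}$, split each cell into $\ell=\lceil\log^5n\rceil$ groups $G_1,\dots,G_\ell$, possibly empty, of size at most $n/\log^4n$. Each $V_{G_j}+n^2$ is a nonnegative integer with at most $\ell'=\lceil\log(2n^2)\rceil$ binary digits. The number

$$a=\sum_{j=1}^{\ell}2^{-j\ell'}(V_{G_j}+n^2)$$

is affine in the cue, and its binary expansion lists these integers in consecutive fields.

Provide $\lceil\sqrt n\,\rceil$ registers, each having $\ell\ell'$ digit latches and $\ell$ detector latches. Assign $O(\sqrt n)$ cells to each register. Give each cell a comparator latch whose condition is (4), for its own number $a$ and its register. The other conditions are these:

- for a digit latch, that some comparator assigned to its register is on;
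- for detector $j$, that field $j$ of its register is at least $n^2+\kappa\nu$;
- for a cell latch, that some detector of its register is on.

Each register serves its cells in turn. For each digit, strobe the comparator of the current cell, and then strobe the digit latch while clearing the comparator. After the last digit, strobe the detectors, then strobe the latch of the current cell, and then clear the digit latches and detectors.

By (4) and Lemma 3.3, all the cell latches are correct except with negligible probability. The time taken and the total size of the registers are both $O(\sqrt n\log^6n)=o(b/\log n)$.

*3) The bank units.* Each bank has its own *bus* latches $f_1,\dots,f_P$ and *eraser* latches $e_1,\dots,e_b$. Put $e_r=0$ for $r>b$. The unit in row $r\le2b$ and column $p$ has total input

$$K(2\hat\xi_{r,p}+f_p)+\varphi_{r,p}-K'e_r+\theta_{r,p}(t).$$

Here $\hat\xi_{r,p}$ is given by (6), and $\varphi_{r,p}$ is an affine function of other units, specified in part 4. Choose $K$ larger than every value of $2|\varphi_{r,p}|$. When row $r$ is balanced and $e_r=0$, the unit has three modes.

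| Mode | $\theta$ | New state |
|---|---|---|
| hold | $-3K/2$ | $\xi_{r,p}$ |
| load | $-K/2$ | $\xi_{r,p}\vee f_p$ |
| test (used only when $f_p=0$) | $0$ | $\xi_{r,p}\vee\mathbf 1\{\varphi_{r,p}\ge0\}$ |

A sufficiently negative $\theta$ clears the unit. Choose $K'$ so large that $e_r=1$ clears row $r$, whether or not that row is balanced.

In either bank, the eraser $e_r$ has the condition $\chi^1_r\ge1$. The bus latch $f_p$ of $\mathsf B$ has the condition

$$\sum_{r\le b}\mathsf A_{r,p}\ge1, \tag{7}$$

and the bus latch $f_p$ of $\mathsf A$ has the condition

$$\sum_{r\le b}\mathsf B_{r,p}-\sum_{j=1}^h2^{j-1}\mathsf B_{2b+j,p}\ge1. \tag{8}$$

An appended latch of $\mathsf B$ in column $p$ has the condition that the bus latch $f_p$ of $\mathsf B$ is on. To load such a latch means to strobe it.

*4) Where the memories are kept.* For an array $Y$, let $\operatorname{val}_p(Y)=\sum_l2^{-l}Y_{l,p}$, the sum running over all its rows. For $r\in[b]$ and $p\in[P]$, we choose linear forms $\Lambda^{\mathsf A}_{r,p}$ on $\mathsf A$ and $\Lambda^{\mathsf B}_{r,p}$ on $\mathsf B$, neither involving row $r$, such that

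$$\Lambda^{\mathsf A}_{r,p}(\Pi^\alpha)=\operatorname{val}_p(\mathsf B^\alpha),\qquad\Lambda^{\mathsf B}_{r,p}(\mathsf B^\alpha)=\operatorname{val}_p(\mathsf A^\alpha)\qquad\text{whenever }\alpha_1=r. \tag{9}$$

For the first form, give position $(b+\alpha_2,\alpha_3)$ the weight $\operatorname{val}_p(\mathsf B^\alpha)$ for each such $\alpha$, and give all other positions weight zero.

For the second, restrict the $bP'$ arrays $\mathsf B^\alpha$ with $\alpha_1=r$ to the data columns of the rows in $[2b]\setminus\{r\}$. These are independent uniform $0$–$1$ vectors of length $(2b-1)P'$. A $j$-dimensional subspace contains at most $2^j$ such vectors. So they are linearly dependent with probability at most $2^{-(b-1)P'}$, which is $2^{-\Omega(n)}$ by part 6. Except with negligible probability, (9) is therefore solvable for all $r$ and $p$.

Let $X$ be either bank and $Y$ the other. For $r\le b$, the unit $(r,p)$ of $X$ is given

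$$\varphi_{r,p}=\Lambda^X_{r,p}(X)-\operatorname{val}_p(Y)-2^{-l}-K''(1-\chi^1_r). \tag{10}$$

Here $l$ is the number of the current stage in part 5, and is taken to be 1 at other times. The constant $K''$ is chosen, before $K$, so large that $\varphi_{r,p}<0$ whenever $\chi^1_r=0$.

In row $b+r$ of $\mathsf A$, take $\varphi=\chi^2_r+\chi^3_p-2$ in data column $p$, and $\varphi=\chi^2_r-1$ in column $P'+1$. Take $\varphi=-1$ for all remaining bank units. None of the units in rows $1,\dots,2b$ is looped.

*5) Recall.* After part 2, test rows $b+1,\dots,2b$ of $\mathsf A$ once. This writes the pointer $\Pi^\alpha$.

A *transfer* from a source bank $X$ to an initially zero destination bank $Y$ has one stage for each row of $Y$. Stage $l$ takes three steps.

1. Test rows $1,\dots,b$ of $X$, and strobe the erasers of $X$.
2. Strobe the bus of $Y$, and clear the erasers of $X$.
3. Load row $l$ of $Y$, and clear the bus of $Y$.

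The program performs a transfer from $\mathsf A$ to $\mathsf B$, clears $\mathsf A$, performs a transfer from $\mathsf B$ to $\mathsf A$, and then holds all units forever.

Write $X^0=\Pi^\alpha$ and $Y^\alpha=\mathsf B^\alpha$ for the first transfer, and $X^0=\mathsf B^\alpha$ and $Y^\alpha=\mathsf A^\alpha$ for the second. In both cases row $\alpha_1$ of $X^0$ is zero. We claim that at the start of stage $l$:

- the source equals $X^0$;
- the destination agrees with $Y^\alpha$ in the rows before $l$ and is zero elsewhere;
- all buses and erasers are zero.

Suppose this holds at stage $l$. The first $2b$ rows of each bank are then balanced, so the table of modes applies.

In step 1, the source rows other than $\alpha_1$ are unchanged, because those that are tested have $\varphi<0$. By (4), (9), and (10), unit $(\alpha_1,p)$ takes the value $Y^\alpha_{l,p}$. The eraser $e_{\alpha_1}$ turns on.

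In step 2, the left side of (7), or of (8) in the second transfer, equals $Y^\alpha_{l,p}$. The bus therefore receives row $l$ of $Y^\alpha$. At the same step the eraser returns row $\alpha_1$ of the source to zero.

In step 3, the bus is copied into row $l$ of the destination, while the other rows hold. This establishes the claim at stage $l+1$.

The claim holds at the start of the first transfer, which therefore ends with $\mathsf B=\mathsf B^\alpha$. It then holds at the start of the second. So the banks finish in the states $\mathsf A^\alpha$ and $\mathsf B^\alpha$, and remain there.

*6) Accounting.* Including the delay in Lemma 3.2, the time taken is at most

$$3(2b+h)+3(2b)+O(1)+o(b/\log n)=12b\,(1+O(\delta)).$$

The latches, their duplicates, and the additional neurons of Lemma 3.2 number $O(\nu+b+Ph)$. For $P\le n/(4b)$ this is at most $c_1\delta n$, with $c_1$ absolute. Take

$$P=\Big\lfloor\frac{(1-c_1\delta)n}{4b}\Big\rfloor .$$

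The program then fits into $n$ neurons, and $4bP'=(1-O(\delta))n$. The number of memories is $b^2P'=(1-O(\delta))nb/4$. From the end of the program onward, the state agrees with $u^\alpha$ in at least $(4b-1)P'=(1-O(\delta))n$ positions. The implied constants in these estimates are absolute.

The construction can fail only through an error in part 2, a linear dependence in part 4, or a probe excluded by Lemma 3.2. The last has probability at most $2^{-\log^2n}$, since a probe of a random memory is uniform on $\mathbb B^n$. All three probabilities are negligible, uniformly in $b$ and $\alpha$.

For the final assertion of the theorem, take $b=(1-o(1))T/12$ with a suitable $o(1)$ term. Then $\delta\to0$. ∎

### C. The Capacity for Every Deadline

*Theorem 4.3:* Fix $0<\epsilon<\rho<1/2$. There are positive constants $a$ and $a'$, depending only on $\epsilon$ and $\rho$, such that for every $T=T(n)\ge1$,

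$$a\,n\min\{T,n\}\qquad\text{and}\qquad a'\,n\min\{T,n\}$$

are, respectively, lower and upper capacity functions for $\mathcal D_{\epsilon,T}(n,m)$.

*Proof:* The upper bound follows from Theorem 4.1.

Choose an integer $b_0$ and a constant $\zeta>0$ so that $c\delta\le\epsilon$ for $b_0\le b\le\zeta n$ and all large $n$. If $T\ge18b_0$, Theorem 4.2 with $b=\lfloor\min\{T/18,\zeta n\}\rfloor$ stores $nb/8$ memories.

For $T<18b_0$ it suffices to store $\Omega(n)$ memories with $T=1$. The outer-product rule $w_{ij}=\sum_\beta u_i^\beta u_j^\beta$, $i\ne j$, does so. We include the short argument, which is of the kind used in [4], [5].

Fix $0<\eta\le\epsilon$, and condition on $u=u^\alpha$ and its probe. Let $x$ be the probe or a point of $B(u,\eta n)$, so that $\langle u,x\rangle\ge(1-2\rho)n$. Let $S$ be a set of $\lceil\eta n\rceil$ neurons, and let $u_S$ agree with $u$ on $S$ and vanish elsewhere. If $F(x)$ differs from $u$ throughout $S$, then

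$$\sum_{\beta\ne\alpha}\Big(\langle u^\beta,u_S\rangle\langle u^\beta,x\rangle-\langle u_S,x\rangle\Big)\le-|S|\big((1-2\rho)n-1\big)\le-\kappa\eta n^2 .$$

The summands are independent and centered, with subexponential norm $O(\sqrt\eta\,n)$. For $m\le\kappa\sqrt\eta\,n$, Bernstein's inequality [22] bounds the probability by $2\exp(-c_2\kappa\sqrt\eta\,n)$, with $c_2>0$ absolute.

There are at most $2^{(2H(\eta)+o(1))n}$ pairs $(x,S)$, and $H(\eta)/\sqrt\eta\to0$ as $\eta\to0$. Choose $\eta$ small. Except with negligible probability, $F$ then maps both the probe and all of $B(u,\eta n)$ into $B(u,\eta n)$. ∎

*Corollary 4.4:* With no tolerance for error, $2n$ is an upper capacity function for every $T$. Any fixed positive tolerance therefore multiplies the capacity by a factor $\Omega(\min\{T,n\})$.

*Proof:* If (2) holds with $\epsilon=0$, then $u^\alpha$ is a fixed point. By [1, Corollary 4.2], $2n$ is an upper capacity function for the event that all the memories are fixed points of some zero-diagonal network. Compare this with Theorem 4.3. ∎

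There is no conflict with the linear bound of [1]. Our networks discard most of the probe, even when it is a perfect copy of the memory, and then rebuild the memory. This is the behavior that the confinement condition forbids.

## V. Extensions

Lemma 3.1 uses neither linearity nor simultaneous updating. Consider, then, any model in which binary neuron $i$ computes a function chosen from a class fixed in advance, and suppose that the VC dimensions of these classes sum to at most $D$.

In each unit of time every neuron is updated once, either simultaneously or one after another. A neuron may also read an external random signal. The update orders and the signals are independent of the memories and probes, and the probability of recall is taken over them as well.

*Theorem 5.1:* In every such model, for fixed $\epsilon<\rho$ and $T\le\Delta n/25$, the sequence $25DT/(\Delta^2n)$ is an upper capacity function for delayed recall.

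*Proof:* In the proof of Theorem 4.1, draw the orders and signals afresh for each of the $m$ trials, and condition on them along with the probes. The trials form a schedule of $mT$ rounds. For $m\ge25DT/(\Delta^2n)$, Lemma 3.1 gives

$$\log N\le4\sqrt{nDmT}+mT\le\tfrac{21}{25}\Delta mn ,$$

and (5) applies. ∎

A neuron with a self-connection, a threshold, and additive noise in its input is a linear threshold function of $n+2$ variables. In the stated range of $T$, the bound $O(nT)$ thus covers sweeps of Glauber dynamics at any temperature. For polynomial threshold neurons of fixed degree $p$ the bound is $O(n^pT)$.

The law also holds for sparser networks.

*Theorem 5.2:* Fix $0<\epsilon<\rho<1/2$ and $\mu>0$, and let $n^\mu\le d\le n$. Among wiring diagrams fixed in advance with at most $d$ inputs per neuron, the largest capacity for delayed recall is $\Theta(d\min\{T,d\})$.

*Proof:* Here $D\le nd$, and there are at most $2^{nd(d+1)}$ functionally distinct networks. Theorem 5.1 gives the upper bound $O(dT)$ for $T\le\Delta n/25$, and (5) gives $O(d^2)$ for all $T$.

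For the lower bound, divide the neurons into fully interconnected blocks of sizes between $d/2$ and $d$. Except with negligible probability, the fraction of flipped components in every block is at most $(\rho+1/2)/2$. Given their number, their positions in the block are uniform, and they are independent of the memories. These are the only properties of the probe used in the constructions of Section IV. Apply those constructions to each block. Each block fails with negligible probability, and there are at most $n$ blocks. ∎

## VI. Conclusions

When some errors are tolerated, the storage capacity of a recurrent threshold network is proportional to the time allowed for recall. This continues until about $n$ steps, when the network holds a constant fraction of all the information that its weights can represent. Throughout the range $1\ll T\ll n$, a vanishing fraction of errors is enough. Theorem 4.3 and (5) also show that Lemma 3.1 has the right order for threshold neurons when $Q$ lies between the orders of $n$ and $n^3$.

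The gain has an unavoidable price in precision. If each weight comes from a fixed set of $2^\beta$ values, then $\log N\le\beta n^2$, and (5) limits the capacity to $\beta n/\Delta$. Our networks are moreover asymmetric and synchronous, and their weights do not come from a local learning rule.

Two questions remain. The constants in Theorem 4.3 do not match, so we have not found a single sequence that is both a lower and an upper capacity function. Also, the upper bound applies equally when *every* probe in the ball must be corrected, but the construction uses the randomness of the probe. We do not know the dependence on $T$ under that stronger requirement.
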